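# Majority Consensus in Oblivious Communication Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Majority consensus asks agents with binary inputs either to agree or to disagree with a majority of 0's. Goubault, Ledent and Rajsbaum used common distributed knowledge to settle its solvability for three agents in three communication models. We study deterministic solvability in all oblivious models, where each round uses an arbitrary graph from a fixed set.

For three agents, we give a complete classification. The task is solvable exactly when the model avoids two explicit obstructions, *traps* and *cascades*, both visible in a single round. If no graph has two agents that hear nobody else, only traps matter. Four rounds then suffice whenever the task is solvable, and this bound is tight.

For any number of agents, traps characterize solvability in a class of models that includes every submodel of immediate snapshot. In general, when the number of agents is part of the instance, solvability is undecidable, even if in each round some agent is heard by everyone.

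## 1 Introduction

Consensus is tied to common knowledge, and hence to the connectivity of the simplicial complex describing the agents' views. Weaker tasks call for finer notions. In *majority consensus* [1], disagreement is allowed provided that a strict majority decides 0.

Goubault, Ledent and Rajsbaum [7] relate this task to common distributed knowledge [2]. For three agents, they show that it takes one round with unreliable broadcast, takes two with test-and-set, and is unsolvable with immediate snapshot. They propose treating more agents and determining the scope of the method.

#### From three models to all models

Each of these models is a set of communication graphs, that is, an *oblivious message adversary*. For consensus, Coulouma, Godard and Peters [4] characterized the solvable oblivious models. Winkler et al. [12] gave an explicit decision procedure and studied the number of rounds. Our traps adapt the β-classes of [4] and the refinement procedure of [12] to indistinguishability by large groups.

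Majority consensus has a further difficulty. Two decisions can be forced for unrelated reasons, and together force a third. Connectivity does not detect this, and it is the source of both cascades and undecidability.

Other related work varies the specification instead of the model. Attiya et al. [1] characterize the three-process tasks solvable in wait-free shared memory, where solvability is undecidable [6, 9]. Bollig et al. [3] encode counter machines in temporal specifications over a two-agent lossy link. We also use counter machines and a lossy link, but our task is fixed. Fixed-point formulas have served as obstructions in [11].

#### Contributions

All algorithms are deterministic and all models are oblivious.

1. **Three agents, every model.** Majority consensus is solvable if and only if there is neither a trap nor a cascade (Theorem 13). In models where no graph has two agents that hear nobody else, solvability implies solvability in four rounds, and four can be necessary (Theorem 7).
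2. **Any number of agents, tame models.** In the *tame* models of Section 3.2, traps are the only obstruction, and they can be detected in polynomial time (Theorem 5). We also settle the three models of [7] for every number $n\ge3$ of agents. With test-and-set, majority consensus becomes unsolvable at $n=4$ (Theorem 6).
3. **Any number of agents, every model.** Given the agents and the graphs, it is undecidable whether majority consensus is solvable (Theorem 15).

#### Organization of the paper

Section 2 gives the background. Section 3 determines when common distributed knowledge can be reached, and uses it to solve the task. Section 4 classifies the three-agent models, Section 5 proves undecidability, and Section 6 concludes.

## 2 Background

We first recall how communication transforms a simplicial complex, and then describe the tasks.

### 2.1 Communication graphs and protocol complexes

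Fix a set $\mathrm{Ag}$ of $n\ge 2$ agents. A *model* is a nonempty set $M$ of reflexive directed graphs on $\mathrm{Ag}$. In each round, some graph of $M$ is chosen, and each agent *hears* its in-neighbours, receiving their names and entire states.

A group is *closed* in a graph if its members hear nobody outside it. Agent $i$ is *solo* if $\{i\}$ is closed, and *mute* if $\mathrm{Ag}\setminus\{i\}$ is closed. Two graphs *agree on* a group if each member has the same in-neighbours in both.

The protocol complex $\mathcal P_r$ has a vertex for each possible state of an agent after $r$ rounds. Its facets, or *worlds*, are the pairs $(x,w)$ with $x\in\{0,1\}^{\mathrm{Ag}}$ and $w\in M^r$. For a single fixed input we write $\mathcal Q_r$, whose worlds are the words of $M^r$.

The *past at time $t$* of a vertex is the set $B_t$ of agents whose state at time $t$ it records. Thus $B_r$ consists of the vertex's owner, and $B_{t-1}\supseteq B_t$ is the set of agents heard by $B_t$ in round $t$. We call $B_0$ the *carrier*.

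Running $r$ more rounds replaces each world $p$ by a copy $p\cdot\mathcal Q_r$. These copies are glued as follows:

$$p\cdot v=p'\cdot v'\iff v=v'\text{ and }p,p'\text{ share the vertices of all agents in the carrier of }v.\tag{1}$$

### 2.2 Tasks and knowledge

For $1\le k\le n-1$, the task $\mathcal T_k$ requires binary decisions with two properties.

- *Validity:* if all inputs are equal, everyone decides that value.
- *Agreement:* if at least $k$ agents decide 1, everyone does.

Consensus is $\mathcal T_1$, and majority consensus is $\mathcal T_{\lceil n/2\rceil}$. A task is *solvable* if it can be solved in some fixed number of rounds. By König's lemma, this is the same as eventual termination.

Call a set of vertices *saturated* if every world with at least $k$ vertices in the set has all its vertices there. A solution is then a saturated subset of $\mathcal P_r$, namely the vertices deciding 1. It must contain all vertices that have seen only 1's, and none that has seen only 0's.

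A *$k$-component* is a class of worlds connected by steps between worlds sharing at least $k$ vertices. Following [7], let $\Phi=CD_\alpha(\neg\mathrm{all}_1)$, where $\alpha$ consists of the groups of size $k$. This formula holds in a world when its $k$-component contains no world with all inputs 1. A world where $\Phi$ fails is *red*. In any solution, everybody decides 1 in every red world.

## 3 Solvability through common distributed knowledge

We first find the models in which red worlds can never be separated from agents that see only 0's. We then show when separation yields an algorithm.

### 3.1 Proving impossibility using a trap

**Definition 1.** A *quorum* of $C\subseteq M$ is a group of at least $k$ agents that is closed in some graph of $C$. A nonempty set $C$ is a *trap* if:

- **(T1)** any two graphs of $C$ are linked by a sequence in $C$ whose consecutive graphs agree on a quorum of $C$;
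- **(T2)** some graph of $C$ has a nonempty closed set disjoint from the intersection of all quorums of $C$.

For three agents and $k=2$, consider the agents that are mute somewhere in $C$. Condition (T1) says that $C$ is connected by changing the in-neighbours of these agents, one at a time. Condition (T2) says that some of them form a closed set in a graph of $C$.

**Lemma 2.** *If $M$ has a trap, then for every $r$ some red world of $\mathcal P_r$ has a vertex that has seen only 0's. Hence $\mathcal T_k$ is unsolvable.*

*Proof.* Let $C$ be a trap. For a fixed input, the words of $C^r$ lie in one $k$-component, by induction on $r$. Indeed, each set $G\cdot C^{r-1}$ is connected. If $G,H$ agree on a quorum that is closed in $K\in C$, then that quorum cannot distinguish $GK^{r-1}$ from $HK^{r-1}$.

Let $B$ be closed in $G\in C$, as in (T2). Each $i\in B$ lies outside a quorum that is closed in some $K\in C$. We can therefore flip the input of $i$ in the word $K^r$ without leaving the component. Starting from the all-1 input, flip all inputs of $B$ and then move to $G^r$. The members of $B$ see only 0's. ∎

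**Lemma 3.** *The existence of a trap is decidable in time polynomial in $n$ and $|M|$.*

*Proof.* Start with the partition $\{M\}$. Split each block into its components under the relation "agree on a quorum of the block", and repeat until nothing changes. A trap is never split, and each final block satisfies (T1). Since (T2) passes to supersets, a trap exists exactly when some final block satisfies (T2). All tests reduce to finding the largest closed subset of a given group in a given graph, which is a reachability computation. ∎

For the converse of Lemma 2, say that an agent is *anchored at time $t$* in a component if its state at time $t$ is the same throughout the component. Put
$$r_0=\sum_{i=k}^{n-1}\binom ni .$$

**Lemma 4.** *Suppose that $M$ has no trap. Let $\Sigma$ be a $k$-component of $\mathcal P_{t+r_0}$ or $\mathcal Q_{t+r_0}$. The past at time $t$ of every vertex of $\Sigma$ contains an agent anchored at time $t$.*

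*Proof.* Count time from $t$. Suppose that a vertex has pasts $B_{r_0}\subseteq\dots\subseteq B_0$, and that no member of $B_0$ is anchored at time $0$.

For a pair $e$ of worlds of $\Sigma$ sharing at least $k$ vertices, possibly equal, let $A_s(e)$ be the set of agents with the same state in both at time $s$. This set shrinks as $s$ grows, and has at least $k$ members. Let $\mathcal A_s$ be the family of groups that contain some $A_s(e)$. These families increase with $s$ and have at most $r_0+1$ members.

The family $\mathcal A_0$ contains $\mathrm{Ag}$, and contains $\mathrm{Ag}\setminus\{i\}$ for each $i\in B_0$. So $\mathcal A_s$ changes at most $r_0-|B_0|$ times, while $B_s$ changes at most $|B_0|-1$ times. Choose a round $s$ with $\mathcal A_{s-1}=\mathcal A_s$ and $B_{s-1}=B_s$. Let $C$ be the set of graphs used in round $s$ by the worlds of $\Sigma$.

A minimal member $A$ of $\mathcal A_s=\mathcal A_{s-1}$ equals some $A_{s-1}(e)$, and minimality gives $A_s(e)=A$. The members of $A$ thus heard only agents of $A$ in round $s$ of these two worlds. So $A$ is a quorum of $C$, and every member of $\mathcal A_s$ contains a quorum.

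The round-$s$ graphs of any pair $e$ agree on $A_s(e)$, which gives (T1). The set $B_s$ is closed in a graph of $C$, and $\mathrm{Ag}\setminus\{i\}$ contains a quorum for each $i\in B_s$, which gives (T2). Hence $C$ is a trap, a contradiction. ∎

In a red component, agents anchored at time 0 have input 1. So, without a trap, **every vertex of a red world of $\mathcal P_{r_0}$ has seen a 1**.

### 3.2 In tame models

Call $M$ *tame* for $k$ if, in each of its graphs, fewer than $k$ agents belong to a closed set of size less than $k$. For $k=2$, this says that no graph has two solo agents. A model in which the closed sets of each graph are nested is tame for all $k$.

We use the knowledge-based rule of [7], with a delay.

> **Delayed knowledge algorithm.** Run $r_0+(k-1)^2$ rounds. Decide 0 if you know that $\Phi$ held at time $r_0$. Otherwise, decide 1.

**Theorem 5.** *In a model that is tame for $k$, the task $\mathcal T_k$ is solvable if and only if there is no trap. In that case, it is solvable in $r_0+(k-1)^2$ rounds.*

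*Proof.* By Lemma 2, we may assume that there is no trap. If the world at time $r_0$ is red, everybody decides 1. This covers the all-1 input. With the all-0 input, no agent's state at time $r_0$ belongs to a red world, so everybody decides 0.

Suppose that the world at time $r_0$ is not red. An agent whose past at time $r_0$ has at least $k$ members knows the component, and decides 0. Suppose that $k$ agents have smaller pasts, so that $k\ge2$. Each of these pasts changes in at most $k-2$ of the last $(k-1)^2=k(k-2)+1$ rounds. In one of those rounds none of them changes, so all are closed. This contradicts tameness. Hence fewer than $k$ agents decide 1. ∎

### 3.3 In the immediate snapshot, test-and-set and broadcast models

An *immediate snapshot* graph is an ordered partition of the agents, in which each agent hears its own block and the earlier ones. Its closed sets are nested, so Theorem 5 applies to every set of such graphs.

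The *test-and-set* model consists of those graphs whose first block is a single agent, the winner. In *unreliable broadcast* [5, 7], a nonempty set of agents is heard by everyone, and the others are mute. For $n=3$, these are the models of [7].

**Theorem 6.** *Let $n\ge3$ and $1\le k\le n-1$.*

1. *With immediate snapshot, $\mathcal T_k$ is unsolvable.*
2. *With test-and-set, $\mathcal T_k$ is solvable exactly when $k=n-1$, and it then takes exactly two rounds.*
3. *With unreliable broadcast, $\mathcal T_k$ is solvable in one round for every $k\ge2$.*

*Proof.* In the first two models, every group of size at least $k$ is a quorum of $M$, so (T2) holds. Merging a singleton block with the next block changes the in-neighbours of one agent only. These moves and their inverses connect all ordered partitions, which proves the first claim.

They also connect all test-and-set graphs with a given winner. The partitions $(i\mid j\mid\text{rest})$ and $(j\mid i\mid\text{rest})$ agree on $n-2$ agents. So the test-and-set model is a trap when $k\le n-2$.

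Let $k=n-1$. After two rounds, decide 0 exactly when you know that the first winner $w$ has input 0. Everybody received that input in round 1, so validity holds. It suffices to show that some agent besides $w$ identifies $w$. Any agent hearing $w$ in round 2 does so. If there is none, then $w$ is alone in the last block. An agent of the preceding block then hears all agents but $w$, and sees that they all lost.

One round is not enough. Every one-round world whose winner has input 1 is red, since any other agent can be placed last and have its input flipped. Now let the winner be the only agent with input 0, and let all the others form one block. Each loser considers it possible that another loser won, so it decides 1. The winner must decide 0, which violates agreement.

With unreliable broadcast, decide the minimum of the values received from other agents, or your own input if there are none. For $n=3$ this is the courteous algorithm of [5]. If all successful broadcasters have input 1, everybody decides 1. If one has input 0, everybody else decides 0. ∎

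## 4 Studying majority consensus for three agents

In this section $\mathrm{Ag}=\{a,b,c\}$ and $k=2$, so $r_0=3$. The letters $i,j,l$ denote the three agents in some order.

The *join* $V_{ij}$ is the graph in which $i$ and $j$ are solo and $l$ hears both. A graph in which an agent is both solo and mute is a trap by itself. Hence, in a model without traps, joins are the only graphs with two solo agents, and no graph has three.

In examples, a triple lists whom $a$, $b$ and $c$ hear besides themselves, with $-$ for nobody and $*$ for both others. For instance, $V_{ab}=(-,-,*)$.

### 4.1 In models without joins

**Theorem 7.** *In a three-agent model without joins, majority consensus is solvable if and only if there is no trap, and four rounds then suffice. Some such model requires four rounds.*

*Proof.* A model with neither traps nor joins is tame, so Lemma 2 and Theorem 5 give the first statement. For the second, take
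$$\begin{array}{llll}
g_1=(b,a,*), & g_2=(b,*,*), & g_3=(b,*,-), & g_4=(c,*,-),\\
g_5=(b,c,*), & g_6=(*,c,-), & g_7=(*,c,a), & g_8=(*,*,a).
\end{array}$$
The only mute agents are $c$ in $g_1$, $b$ in $g_4$ and $a$ in $g_6$. The pairs of graphs differing in one agent are:

- for $a$, the pair $g_3g_4$;
- for $b$, the pair $g_7g_8$ and the pairs among $g_1,g_2,g_5$;
- for $c$, the pairs $g_2g_3$ and $g_6g_7$.

The refinement of Lemma 3 first separates $\{g_1,\dots,g_5\}$ from $\{g_6,g_7,g_8\}$, and ends with singletons. None satisfies (T2), so there is no trap.

A saturated subset of $\mathcal Q_1$ containing one world contains all of them. Indeed, $g_6$ has vertices in $g_5$ and $g_3$, while $g_3$ has vertices in $g_8$ and $g_6$.

Suppose that a three-round solution exists, and fix the input $(1,1,0)$. Call $p\in M^2$ *full* if all vertices of $p\cdot\mathcal Q_1$ decide 1. By the previous paragraph, one all-1 world in the copy is enough for this. Every agent is mute in some graph, so (1) shows that if $Gg_s$ is full for one $s\le5$, it is full for all $s\le5$.

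Validity for $a$ and $b$ in $g_1g_1g_1$ makes $g_1g_1$ full, and hence $g_1g_4$. The worlds $g_1g_4g_4$ and $g_2g_4g_4$ share two vertices, so $g_2g_4$ and $g_2g_1$ are full. The worlds $g_2g_1g_1$ and $g_3g_1g_1$ share two vertices, so $g_3g_1$ and $g_3g_3$ are full. Thus $c$ decides 1 in $g_3g_3g_3$, where it has seen only its own 0. ∎

### 4.2 Proving impossibility using a cascade

Two kinds of vertices of $\mathcal Q_r$ matter here. The *corner* $i^r$, when it exists, is the vertex with carrier $\{i\}$. The *face* $F^j$ is the set of vertices whose carrier omits $j$. By (1), distinct copies $p\cdot\mathcal Q_r$ and $p'\cdot\mathcal Q_r$ overlap in at most a corner or a face.

Let $E$ be a nonempty set of pairs whose joins belong to $M$, and let $X$ be a set of agents. A set of *marked* worlds and vertices of $\mathcal Q_h$ is *stable* if it obeys three rules.

- **(S1)** The vertices of a marked world are marked.
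- **(S2)** If $ij\in E$, a world whose $i$-vertex and $j$-vertex are marked is marked.
- **(S3)** If $j\in X$, a world that differs from a marked world only in its $j$-vertex is marked.

Write $[D]$ for the least stable set containing $D$. For a marking $D$ of $\mathcal Q_1$, let $D^j$ consist of the marked graphs in which $j$ is mute and the marked vertices in $F^j$.

**Definition 8.** The pair $(E,X)$ is a *cascade* if, in $\mathcal Q_1$:

- **(C1)** the sets $[V_{ij}]$, for $ij\in E$, all equal one set $D$;
- **(C2)** $[D^j]=D$ for every $j\in X$;
- **(C3)** some agent of $X$ is solo in a graph of $D$.

There are at most 49 candidates $(E,X)$, each checked on at most 64 graphs.

**Example.** Take the twelve graphs obtained from $(-,-,*)$, $(-,c,*)$ and $(c,c,-)$ by renaming agents. The 2-components of $\mathcal Q_1$ are the renamings of $\{(c,c,-)\}$ and of $\{V_{ab},(-,c,*),(c,-,*)\}$. In the latter, only $c$ is ever mute, and its in-neighbours do not vary. A trap would thus be a single graph, and none satisfies (T2).

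However, let $E$ contain all pairs, and let $X=\{c\}$. From $V_{ab}$ we mark $(-,c,*)$ and $(c,-,*)$, then $(c,c,-)$, and then the other joins. By symmetry, $(E,X)$ is a cascade. So the next lemma gives an impossibility that $\Phi$ misses.

**Lemma 9.** *If $M$ has a cascade, majority consensus is unsolvable.*

*Proof.* Let $R_r$ be the set of vertices of those worlds of $\mathcal Q_r$ that use only graphs of $D$. We claim that a saturated set $Y$ contains $R_r$ as soon as it contains either $\{i^r,j^r\}$ for some $ij\in E$, or $R_r\cap F^j$ for some $j\in X$. For $r=0$ this is saturation.

Assume the claim for $r$, and let $Y\subseteq\mathcal Q_{r+1}$ be saturated. Mark a graph $G$ if $G\cdot R_r\subseteq Y$. Mark an $i$-vertex $u$ of $\mathcal Q_1$ unless $i$ belongs to a pair of $E$ and $u\cdot i^r\notin Y$.

Rule (S1) holds because $i^r\in R_r$ whenever $i$ belongs to a pair of $E$. Rules (S2) and (S3) follow from (1) and the induction hypothesis.

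If $Y$ contains $i^{r+1}$ and $j^{r+1}$ with $ij\in E$, then $V_{ij}$ is marked. Suppose instead that $Y$ contains $R_{r+1}\cap F^j$ with $j\in X$. The graphs of $D^j$ are then marked by induction. Its vertices are marked too, because each belongs to a graph of $D$. In either case all of $D$ is marked, which proves the claim.

Take $j$ as in (C3), and give input 0 to $j$ alone. In a solution, all of $F^j$ decides 1. By the claim, so does $j^r\in R_r$, contradicting validity. ∎

### 4.3 Completeness of the two obstructions

Assume from now on that $M$ has no trap. The plan is to consider everything forced by the two corners of a join. If this remains close to the join, we obtain an algorithm. Otherwise, we extract a cascade.

Write $\langle Y\rangle$ for the least saturated superset of $Y$. A family $Y_r\subseteq\mathcal Q_r$ is *coherent* if $G\cdot v\in Y_{r+1}$ implies $v\in Y_r$. Corners and faces are coherent. Coherence is preserved by unions, intersections and $\langle\cdot\rangle$, since forgetting the first round sends worlds to worlds. A coherent family contains a given corner either for every $r$ or for no large $r$.

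**In the rest of this section, $r$ is sufficiently large**, and we usually omit it.

#### Confined joins

For $V_{ij}\in M$, put $L^{ij}=\langle i^r,j^r\rangle$. The pair $ij$ is *confined* if, for all large $r$, every world contained in $L^{ij}$ begins with $V_{ij}$. Otherwise it is *unconfined*. In the confined case, coherence shows that these worlds begin with $V_{ij}^3$.

The *solo set* of a world is the set of agents that are solo in both of its first two rounds. Call the vertices of a confined $L^{ij}$ other than $i^r,j^r$ *inner*. An inner vertex lies in a world beginning with $V_{ij}^3$, and its past at time 2 therefore contains $i$ and $j$. It follows that:

$$\text{an inner vertex has } i,j \text{ in its carrier, and every world containing it has solo set }\{i,j\}.\tag{2}$$

Let $\Sigma$ be a union of 2-components of $\mathcal P_h$ or $\mathcal Q_h$. Let $W$ be a set of vertices including those of $\Sigma$, and let $J$ be a set of confined pairs. At time $h+r$, define $N(\Sigma,W,J)$ as the union of:

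- the copies $p\cdot\mathcal Q_r$, for $p\in\Sigma$;
- the corners $p\cdot i^r$, where the $i$-vertex of $p$ is in $W$;
- the sets $p\cdot L^{ij}$, where $ij\in J$ and the $i$-vertex and $j$-vertex of $p$ are in $W$.

**Lemma 10.** *A world with exactly two vertices in $N=N(\Sigma,W,J)$ has the form $p\cdot V_{ij}^r$ with $p\notin\Sigma$ and $ij\notin J$. Those two vertices are $p\cdot i^r$ and $p\cdot j^r$.*

*Proof.* Such a world is $p\cdot u$ with $p\notin\Sigma$. Copies sharing a vertex other than a corner come from the same 2-component. By (1) and (2), the vertices of $N$ in the copy of $p$ are therefore just those listed for $p$ in the last two items.

If one of the two vertices is inner for $L^{ij}$, then (2) puts the other in $L^{ij}$ too. The third is then in $N$, a contradiction. So both are corners, and $u=V_{ij}^r$. Since the third vertex is not in $N$, we have $ij\notin J$. ∎

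Consequently, if a saturated set $Y$ contains no such pair of corners, then $N\cap Y$ is saturated.

#### Unconfined joins

Suppose that some pair is unconfined. If there is an unconfined pair $ij$ such that $L^{ij}$ contains only two corners, name it $ab$. Otherwise, let $ab$ be any unconfined pair.

Put $L=L^{ab}$. Let $A$ be the set of agents whose corners lie in $L$, and let $E$ be the set of unconfined pairs contained in $A$. Our choice of $ab$ ensures that $L^{ij}=L$ for every $ij\in E$. Define
$$\Delta^j=\langle L\cap F^j\rangle\subseteq L,\qquad X=\{j:\Delta^j=L\text{ for all large }r\}.$$
The set $\Delta^j$ contains the corners of $A\setminus\{j\}$. If it contains both corners of a pair in $E$, it equals $L$. So $c\in X$. For $j\notin X$, the corners of $\Delta^j$ are exactly those of $A\setminus\{j\}$, and they include no unconfined pair.

Let $\Theta^i$ be the least saturated set containing $i^r$ if $i\in A$, and containing $\Delta^j\cap F^l$ for each $j\notin X\cup\{i\}$. All these generators lie in both $\Delta^j$ and $\Delta^l$. Hence $\Theta^i\subseteq\Delta^j\cap\Delta^l$.

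**Lemma 11.** *Every vertex $v\ne i^r$ of $\Theta^i$ has $i$ in its carrier, and every world containing $v$ has solo set $\{i\}$.*

*Proof.* There is nothing to prove unless some $j\ne i$ is outside $X$. Call a word *$j$-mute* if $j$ is mute in all its graphs. Let $\Sigma_i$ be the union of the 2-components of $\mathcal Q_8$ containing both a $j$-mute word and an $l$-mute word.

*Step 1. In the first four graphs of any world of $\Sigma_i$, agent $i$ is solo and belongs to every nonempty closed set.*

Fix one of these components. By Lemma 4, one of $i,l$ is anchored at time 5, and so is one of $i,j$. Suppose that $i$ is not anchored at time 4. Then $j$ is anchored at time 5, and it cannot hear $i$ in round 5. Nor does it hear $l$, because of the $l$-mute word. So $j$ is both solo and mute in round 5 of the $j$-mute word, which is impossible.

Thus $i$ is anchored at time 4. Its state records neither $j$ nor $l$, so it is solo until then. For $t\le4$, the round-$t$ graphs of the component have quorums $\{i,j\}$ and $\{i,l\}$, and satisfy (T1). They must fail (T2), so every nonempty closed set contains $i$.

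*Step 2. For $j\notin X\cup\{i\}$, each $v\ne i^r$ in $\Delta^j\cap F^l$ lies in a world with prefix in $\Sigma_i$.*

Let $\Sigma$ be the union of the 2-components of $\mathcal Q_{11}$ containing a $j$-mute word. Let $W$ consist of their vertices and of $F^j$. Let $J=\{il\}$ if $il$ is confined, and $J=\emptyset$ otherwise.

The set $N=N(\Sigma,W,J)$ contains $F^j$. By coherence, the only pair of corners of a join that $\Delta^j$ can contain in a copy is the confined pair $il$. Lemma 10 shows that $N\cap\Delta^j$ is saturated, so $\Delta^j\subseteq N$.

The vertex $v$ does not come from an inner vertex of $L^{il}$, since its carrier omits $l$. It is not in $F^j$, since $F^j\cap F^l$ contains only $i^r$. So $v$ lies in a world with prefix in $\Sigma$.

If its past at time 8 has two agents, these are $i$ and $j$. The first eight rounds are then $l$-mute, and this prefix is in $\Sigma_i$. Otherwise, the owner of $v$ is solo after time 8. It is not $l$, and it is not $j$ because $\Delta^j$ is coherent and omits that corner. So the owner is $i$, which by Lemma 4 is anchored at time 8 in its component of $\Sigma$. This gives $v\in F^j$, a contradiction.

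*Step 3. Every $v\ne i^r$ in $\Theta^i$ lies in a world with prefix in $\Sigma_i$.*

Let $W$ consist of the vertices of $\Sigma_i$, together with $i^8$ if it exists, and take $J$ as above. By Step 2, $N(\Sigma_i,W,J)$ contains the generators of $\Theta^i$. Since $\Theta^i\subseteq\Delta^j$, the same saturation argument shows that it contains $\Theta^i$.

By Step 1 and (2), this set contains neither $j^r$ nor $l^r$. So the coherent family $\Theta^i$ has at most one corner. We may therefore repeat the argument with $J=\emptyset$, which proves the step.

*Step 4. Conclusion.*

Let $B_t$ be the pasts of $v$. By Step 1, for $t\le4$, if $i\notin B_t$ then $B_{t-1}$ is strictly larger than $B_t$. Hence $i\in B_2$, and $v$ records that $i$ was solo in rounds 1 and 2. Also $B_2\neq\{i\}$, since $v\ne i^r$.

Consider another agent $m$. If $m\in B_1$, then $v$ records that $m$ was not solo in round 1. Otherwise $B_1=B_2=\mathrm{Ag}\setminus\{m\}$, so $v$ records that $m$ was mute in round 2, and hence not solo. ∎

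We can now turn stable markings into saturated sets. Let $D$ be a marking of $\mathcal Q_h$ that is stable for $(E,X)$. For each world $p$, let $\Omega_p\subseteq L$ be the union of:

- $L$, if $p$ is marked;
- $\Delta^j$, if $p$ differs from a marked world only in its $j$-vertex;
- $\Theta^i$, if the $i$-vertex of $p$ is marked;
- $L^{ij}$, if $ij\subseteq A$ is confined and both corresponding vertices of $p$ are marked.

Put $\Omega(D)=\bigcup_p p\cdot\Omega_p$.

**Lemma 12.** *The set $\Omega(D)$ is saturated. It contains $p\cdot i^r$ exactly when $i\in A$ and the $i$-vertex of $p$ is marked. If $h=1$ and $j\in X$, then $\Omega(D)\cap F^j\subseteq\Omega([D^j])$.*

*Proof.* First, each $\Omega_p$ is saturated. For a marked $p$, it equals $L$. An unmarked $p$ cannot have both its $a$-vertex and its $b$-vertex marked. If it differs from a marked world only at $j$, then $j\notin X$, exactly its other two vertices are marked, and $\Omega_p=\Delta^j$.

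In the remaining case, $\Omega_p$ is a union of sets $\Theta^i$ and at most one confined $L^{ij}$. Take a world with two vertices in this union. If one of them is not a corner, then Lemma 11 and (2) put both in the same saturated set. If both are corners, the world is $V_{ij}^r$ with $ij\subseteq A$. By (S2), this pair is not in $E$. It is therefore confined, and $L^{ij}\subseteq\Omega_p$.

Next, the sets $\Omega_p$ agree where copies overlap. In each of the cases above, $i^r\in\Omega_p$ exactly when $i\in A$ and the $i$-vertex is marked. For faces, we have the following description.

> If some marked world has the same $i$-vertex and $l$-vertex as $p$, then $\Omega_p\cap F^j=L\cap F^j$. Otherwise, $\Omega_p\cap F^j$ is the part in $F^j$ of those sets among $\Theta^i,\Theta^l,L^{il}$ that are listed for $p$.

For the second sentence, note that $\Theta^j$ misses $F^j$ by Lemma 11. A confined $L^{ij}$ meets $F^j$ only in $i^r$, by (2). If $\Delta^l$ is listed, then $l\notin X$, the set $\Theta^i$ is listed, and $\Delta^l\cap F^j\subseteq\Theta^i$. The cases with $i$ and $l$ exchanged are the same.

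This description depends only on the $i$-vertex and $l$-vertex of $p$. So $\Omega(D)$ meets each copy in exactly $p\cdot\Omega_p$, and is saturated.

Finally, let $h=1$ and $G\cdot v\in\Omega(D)\cap F^j$. If $v$ is a corner, the corresponding vertex of $G$ belongs to $D^j$. Otherwise, $j$ is mute in $G$, and the description above consults only marks in $D^j$. Since $D^j\subseteq[D^j]\subseteq D$, in both cases $G\cdot v\in\Omega([D^j])$. ∎

**Theorem 13.** *In any three-agent oblivious model, majority consensus is solvable if and only if there is neither a trap nor a cascade.*

*Proof.* Lemmas 2 and 9 give necessity. Suppose that there is no trap.

Assume first that all joins of $M$ are confined. Let $\Sigma$ be the red part of $\mathcal P_3$, let $W$ be its set of vertices, and let $J$ contain all the confined pairs. By Lemma 10, $N(\Sigma,W,J)$ is saturated. It contains every vertex that has seen only 1's. Each of its vertices records a state in $W$, which has seen a 1 by Lemma 4. So it solves the task.

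Otherwise, we show that the pair $(E,X)$ constructed above is a cascade. Put $D=[V_{ab}]$ in $\mathcal Q_1$. By Lemma 12, a stable marking $D'$ satisfies $L\subseteq\Omega(D')$ exactly when the solo vertices of $a$ and $b$ are marked. In other words,
$$L\subseteq\Omega(D')\iff D\subseteq D'.\tag{3}$$
In particular, $L\subseteq\Omega(D)$. Every agent of $A$ thus has its solo vertex marked, and is solo in a graph of $D$.

For $ij\in E$, it follows that $[V_{ij}]\subseteq D$. Conversely, $\Omega([V_{ij}])$ contains the corners of $i$ and $j$, and hence contains $L^{ij}=L$. So (3) gives (C1).

For $j\in X$, Lemma 12 gives $L\cap F^j\subseteq\Omega([D^j])$. Hence $L=\Delta^j\subseteq\Omega([D^j])$, and (3) gives (C2).

For (C3), it suffices to show that $X$ meets $A$. If it does not, then $A=\{a,b\}$, $X=\{c\}$ and $E=\{ab\}$. The marking of $\mathcal Q_4$ consisting of $V_{ab}^4$ and its vertices is then stable. Its set $\Omega$ contains $L$, so no copy other than that of $V_{ab}^4$ has two corners in $L$.

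Let $\Sigma$ be the 2-component of $V_{ab}^4$, and let $W$ be its set of vertices. Lemma 10 gives $L\subseteq N(\Sigma,W,\emptyset)$. Three corners never form a world, so every world contained in $L$ has its prefix in $\Sigma$. By Lemma 4, both $a$ and $b$ are anchored at time 1 in $\Sigma$. Every such world therefore begins with $V_{ab}$. This says that $ab$ is confined, a contradiction. ∎

## 5 Undecidability for arbitrarily many agents

We encode a counter machine in a system of inference rules, and then encode the rules in a communication model.

### 5.1 From machines to rules

We use deterministic two-counter machines, started at instruction 0 with both counters zero. An instruction increments a counter, or tests it for zero and otherwise decrements it, or halts. Halting is undecidable [10]. By inserting an increment and a decrement before every instruction, we may assume that an infinite run has infinitely many increments.

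Fix $r\ge1$. A *fact* is a predicate applied to subsets of $[r]=\{1,\dots,r\}$, whose elements serve as tokens. In $\mathsf{Conf}_\ell(X,U,C_1,C_2)$, the machine is at instruction $\ell$ and has a supply $X$ of tokens. The tokens in $U$ are unused, and those in $C_1,C_2$ represent the counters. The rules are as follows.

1. $\mathsf S\Rightarrow\mathsf{Any}(H)$, and $\mathsf Z\Rightarrow\mathsf{Any}(H)$.
2. $\mathsf{Any}(H)\Rightarrow\mathsf{One}(H)$, under the *guard* $|H|\le1$.
3. $\mathsf{Any}(\emptyset)\Rightarrow\mathsf{Fit}(\emptyset)$, and $\mathsf{Any}(\emptyset)\Rightarrow\mathsf{Conf}_0(X,X,\emptyset,\emptyset)$.
4. $\mathsf{One}(H)\wedge\mathsf{Fit}(X\setminus H)\Rightarrow\mathsf{Pick}(X,H)$.
5. If $\ell$ increments counter 1 and goes to $\ell'$, then for $H\subseteq U$:
$$\mathsf{Conf}_\ell(X,U,C_1,C_2)\wedge\mathsf{Pick}(X,H)\Rightarrow\mathsf{Conf}_{\ell'}(X,U\setminus H,C_1\cup H,C_2).$$
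6. If $\ell$ tests counter 1, going to $\ell'$ after a decrement and to $\ell''$ on zero, then for $H\subseteq C_1$:
$$\mathsf{Conf}_\ell(X,U,C_1,C_2)\wedge\mathsf{Pick}(X,H)\Rightarrow\mathsf{Conf}_{\ell'}(X,U,C_1\setminus H,C_2),$$
$$\mathsf{Conf}_\ell(X,U,\emptyset,C_2)\Rightarrow\mathsf{Conf}_{\ell''}(X,U,\emptyset,C_2).$$
7. $\mathsf{Conf}_\ell(X,\emptyset,C_1,C_2)\Rightarrow\mathsf{Fit}(X)$.
8. $\mathsf{Fit}([r])\Rightarrow\mathsf S$, and $\mathsf{Fit}([r])\Rightarrow\mathsf Z$.

Rules 5 and 6 have symmetric versions for counter 2.

The key is rule 4. The communication model will enforce that *at most* one token moves. The premise $\mathsf{Fit}(X\setminus H)$ ensures that *at least* one moves, as long as $\mathsf{Fit}(X)$ has not been derived.

**Lemma 14.** *If the machine does not halt, then for every $r$, a set of facts closed under the rules contains $\mathsf S$ if and only if it contains $\mathsf Z$. If the machine halts, then for some $r$ there is a closed set $\mathcal F$ that contains $\mathsf S$ and $\mathsf Z$ but not $\mathsf{Fit}([r])$.*

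*Proof.* Suppose that the machine does not halt, and that $\mathsf S$ or $\mathsf Z$ is present. We derive $\mathsf{Fit}(X)$ by induction on $|X|$. Rule 3 handles the empty set. For nonempty $X$, the induction hypothesis gives $\mathsf{Pick}(X,\{t\})$ for every $t\in X$. We can therefore follow the run until $|X|$ increments have exhausted $U$, and apply rule 7. Finally, rule 8 gives both $\mathsf S$ and $\mathsf Z$.

Suppose that the machine halts after $r-1$ increments. Let $\mathcal F$ contain:

- $\mathsf S$, $\mathsf Z$, all $\mathsf{Any}(H)$, and $\mathsf{One}(H)$ for $|H|\le1$;
- all $\mathsf{Fit}$, $\mathsf{Pick}$ and $\mathsf{Conf}$ facts whose first argument is not $[r]$;
- $\mathsf{Pick}([r],H)$ for $|H|=1$;
- $\mathsf{Conf}_\ell([r],U,C_1,C_2)$, whenever $U,C_1,C_2$ are pairwise disjoint and the run reaches $(\ell,|C_1|,|C_2|)$ having made $r-|U|$ increments.

For $X=[r]$, rule 4 requires $|H|=1$, so rules 5 and 6 follow the actual run. The set $U$ is never empty, so rule 7 does not apply with $X=[r]$, and neither does rule 8. The other cases of closure are immediate. ∎

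### 5.2 From rules to communication graphs

Give every rule two premises, repeating one if necessary. Apart from the guard, all operations and conditions act separately on each token. A *column* of a rule assigns a bit to each of its set variables, subject to these conditions. An instance of the rule over $[r]$ is thus a sequence of $r$ columns, which may or may not satisfy the guard.

#### Teams and modes

There will be $4p-1$ *teams*, for some $p\ge2$. A *mode* $\mu=(\rho,i)$ consists of a rule $\rho$ and a team $i$. For each mode, choose a set $I_\mu$ of $2p+1$ teams containing $i$, such that
$$|I_\mu\cap I_\nu|\le2p-1\qquad\text{for }\mu\ne\nu.\tag{4}$$
For large $p$, a greedy choice succeeds. Each mode has $\binom{4p-2}{2p}$ candidates, each earlier choice excludes $O(p^2)$ of them, and there are $O(p)$ modes.

In mode $\mu$, team $i$ *carries* the conclusion of $\rho$. Of the other teams of $I_\mu$, a fixed set of $p$ carry the first premise, and the remaining $p$ carry the second. The teams outside $I_\mu$ are *observers*.

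#### The graphs

Besides the teams, there are four agents $s,z,q,q'$. The model has one graph for each triple $(\mu,\gamma,e)$. Here $\mu$ is a mode, $\gamma$ is a column of its rule, and $e$ is one of $s\to z$, $s\leftarrow z$ and $s\leftrightarrow z$.

In this graph, each team gets a *signal*:

- a team carrying $\mathsf S$ or $\mathsf Z$ gets that symbol;
- a team carrying another predicate gets that predicate, the bits of its arguments under $\gamma$, and $e$;
- an observer gets $(\mu,\gamma,e)$.

Choose $m\ge5$ greater than the number of signals, and number the signals by distinct nonzero elements of $\mathbb Z_m$. Each team has $m$ agents, indexed by $\mathbb Z_m$. Apart from the loops, the arrows are these.

- Agents $s$ and $z$ hear each other according to $e$.
- Agents $q$ and $q'$ hear $s$ and $z$. In addition, $q$ hears $q'$ exactly when the rule is rule 2 and the bit of $H$ is 1.
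- In a team with signal $\sigma$, member $y$ hears member $y+\sigma$. So each member learns the signal.
- If the signal is $\mathsf S$, all members hear the in-neighbours of $s$, including $s$. If it is $\mathsf Z$, they hear the in-neighbours of $z$, including $z$. Otherwise, they hear both $s$ and $z$.
- If the signal is $\mathsf{Any}$ with bit 1, all members also hear $q$.

In every graph, $s$ or $z$ is heard by everyone. The number of agents is $n=(4p-1)m+4$, so
$$(2p-1)m+4<n/2\le2pm.\tag{5}$$

The *record* of a team is the sequence of its signals and of the messages it receives from outside. Every member knows the record. Conversely, the record and the members' inputs determine their states.

The *core* of an execution consists of the inputs $x_s,x_z$ and the sequence of values of $e$. An execution with a constant mode spells an instance of a rule, so its teams carry facts over $[r]$.

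In an instance of rule 2, the premise teams see that $q$ has heard $q'$ exactly when $|H|\ge2$. Indeed, they hear $q$ in the rounds of $H$, and each message contains the state of $q$ before that round.

**Theorem 15.** *Given a finite set of agents and an oblivious model, it is undecidable whether majority consensus is solvable. This remains true for models in which, in every graph, one of two fixed agents is heard by everyone.*

*Proof.* We show that the task is solvable in the model above exactly when the machine halts.

**Suppose that the machine does not halt**, and that there is a solution in $r\ge1$ rounds. Give input 1 to every agent other than $s$ and $z$. Call an execution *regular* if its mode is constant and its instance satisfies the guard, if there is one.

In a regular execution, the record of a team carrying a fact $f$ is determined by $f$ and the core. This is because any message received from $q$ was sent before $q$ heard $q'$. If $f=\mathsf S$, the record is determined by the final state of $s$ alone, and likewise for $\mathsf Z$ and $z$.

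Say that $f$ *holds at* a core $\omega$ if, in every regular execution with that core, all teams carrying $f$ decide 1 unanimously. The facts holding at $\omega$ are closed under the rules. To see this, take an instance of $\rho$ that satisfies the guard and whose premises hold. For any team $i$, execute it in mode $(\rho,i)$. The $2p$ premise teams decide 1, so by (5) everybody does. Team $i$ has the same states whenever it carries this conclusion in a regular execution with core $\omega$. So the conclusion holds.

By Lemma 14, $\mathsf S$ holds at $\omega$ exactly when $\mathsf Z$ does. Whether $\mathsf S$ holds depends only on the final state of $s$, and whether $\mathsf Z$ holds depends only on that of $z$. The cores are the edges of the two-agent immediate snapshot complex. This complex is a subdivided cycle [8], so it is connected.

By validity, $\mathsf S$ holds when $x_s=x_z=1$. Hence it holds at every core, including one in which $x_z=0$ and $z$ never hears $s$. Execute $\mathsf S\Rightarrow\mathsf{Any}(\emptyset)$ with this core. Everybody decides 1, although $z$ has seen only a 0. This is a contradiction.

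**Suppose that the machine halts**, and take $r$ and $\mathcal F$ from Lemma 14. Call a core $\omega$ *active* if $x_s\ne x_z$ and the one of $s,z$ with input 1 never hears the other. For an active core, obtain $\mathcal F_\omega$ from $\mathcal F$ by removing $\mathsf S$ if $x_s=0$, and $\mathsf Z$ if $x_z=0$. An instance is *enabled* if its premises are in $\mathcal F_\omega$ and it satisfies the guard, if there is one.

> **Algorithm.** Run $r$ rounds, ignoring all inputs other than $x_s$ and $x_z$. Each of $s,z,q,q'$ decides the largest input it has seen. The members of a team decide from its record, as follows.
>
> If the record shows only one input value, decide that value.
>
> Otherwise, decide 1 exactly when no signal is $\mathsf S$ or $\mathsf Z$, the core (which the record then determines) is active, and one of the following holds:
>
> - all signals have the same predicate, they spell a fact of $\mathcal F$, and no message shows that $q$ has heard $q'$;
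> - all signals are observer signals of one mode, and they spell an enabled instance.

Every agent sees $x_s$ or $x_z$. If these are equal, everybody decides their value, which proves validity.

Let $x_s\ne x_z$. By (5), agreement holds if fewer than $2p$ teams decide 1. So suppose that at least $2p$ teams do.

A team deciding 1 by the first clause has missed one of the two inputs. Its signals are therefore all $\mathsf S$ or all $\mathsf Z$. The core is then active, and the team carries a fact of $\mathcal F_\omega$. Thus the core is active in all cases, and each team deciding 1 has either a constant predicate or a constant observer mode.

If two different modes $\mu,\nu$ occurred, all these teams would lie in $I_\mu\cap I_\nu$, contradicting (4). So the mode $\mu$ is constant.

The instance is enabled. This is immediate if an observer decides 1. Otherwise, at least $2p$ of the $2p+1$ teams of $I_\mu$ decide 1, including a team for each premise. Both premises are then in $\mathcal F_\omega$. The guard holds, since otherwise these teams would have seen that $q$ heard $q'$.

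It remains to check that everybody decides 1. The observers and the premise teams do. The rule is not rule 8, because $\mathsf{Fit}([r])\notin\mathcal F$. Its conclusion is therefore in $\mathcal F$ and is neither $\mathsf S$ nor $\mathsf Z$, so the team carrying it decides 1. Finally, in an active core, the one of $s,z$ with input 1 is heard by the other, and by $q$ and $q'$. So these four agents decide 1 too. ∎

Solvability in a given number of rounds is decidable by exhaustive search. It follows that no computable function of $n$ bounds the number of rounds needed in all solvable $n$-agent models.

## 6 Conclusion

Common distributed knowledge gives an exact account of majority consensus in tame models, for any number of agents. For three agents it misses exactly one further obstruction, the cascade. For arbitrarily many agents, no decidable criterion can cover all oblivious models.

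Two questions remain open here. Our four-round bound concerns three-agent models without joins, and we have not determined the worst-case number of rounds when joins are present. Also, our undecidability proof uses a threshold that grows with the machine. We do not know whether solvability of $\mathcal T_2$ or $\mathcal T_3$ is decidable in all models with arbitrarily many agents.

## References

1. H. Attiya, P. Fraigniaud, A. Paz and S. Rajsbaum. Solvability characterization for general three-process tasks. *PODC*, 2025.
2. A. Baltag and S. Smets. Learning what others know. *LPAR*, 2020.
3. B. Bollig, P. Bouyer-Decitre, M. Függer, D. Ghosh, T. Nowak and N. Sznajder. Distributed LTL synthesis under arbitrary message adversaries. arXiv:2611.04561, 2026.
4. É. Coulouma, E. Godard and J. Peters. A characterization of oblivious message adversaries for which consensus is solvable. *Theoretical Computer Science* 584, 2015.
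5. P. Fraigniaud, B. Patt-Shamir and S. Rajsbaum. Consensus with stochastic broadcast. arXiv:2608.27336, 2026.
6. E. Gafni and E. Koutsoupias. Three-processor tasks are undecidable. *SIAM Journal on Computing* 28(3), 1999.
7. É. Goubault, J. Ledent and S. Rajsbaum. Distributed knowledge in simplicial models. arXiv:2602.06945, 2026.
8. M. Herlihy, D. Kozlov and S. Rajsbaum. *Distributed Computing Through Combinatorial Topology*. Morgan Kaufmann, 2013.
9. M. Herlihy and S. Rajsbaum. The decidability of distributed decision tasks. *STOC*, 1997.
10. M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.
11. S. Nishimura. Proving unsolvability of set agreement task with epistemic mu-calculus. arXiv:2205.06452, 2022.
12. K. Winkler, A. Paz, H. Rincon Galeana, S. Schmid and U. Schmid. The time complexity of consensus under oblivious message adversaries. *Algorithmica* 86(6), 2024.
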